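# Noise Limits of the Augmented Observer for Distributed Estimation of LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Martins proved that $m$ augmented observers with symmetric scalar weights can track a detectable LTI system whose spectral radius $\rho$ is below a bound given by two Laplacian eigenvalues. Later designs removed this restriction as far as stability is concerned. We show that it returns when the amplification of measurement noise is taken into account.

Consider an unstable scalar plant with one sensor, a node at distance $D$ from that sensor, and symmetric weights of norm at most one. For fixed $\rho$, and up to factors polynomial in $m$, the noise gain is at least $(\rho^2e^{h})^D$. It is at least $(\rho^2e^{2h})^D$ if augmented states are not relayed. Here $h$ is explicit, and $h\approx1.12\sqrt{\rho-1}$ near $\rho=1$. Both bounds are attained on paths. For the same plant and arbitrary symmetric weights, a polynomial noise gain allows the original margin $\rho-1$ to grow by a factor $\Theta(\log^2m)$ on paths, and by no constant factor on non-bipartite Ramanujan graphs of fixed degree and growing girth. A further bound, for two sensors and no relaying, covers all nonnegative weights on trees.

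## I. INTRODUCTION

This paper concerns the accuracy with which a network of $m\ge3$ LTI observers can estimate the state of

$$x(k+1)=Ax(k),\qquad y_i(k)=C_ix(k)+v_i(k),\qquad x(k)\in\mathbb R^n. \tag{1}$$

The stacked noise $v$ is white, with zero mean and identity covariance. Observer $i$ reads $y_i$, which may be empty, and communicates with its neighbors in a connected undirected graph $\mathcal G$. Park and Martins [1] introduced an augmented observer for this problem. They proved that its error dynamics can be stabilized if the plant is detectable and

$$\rho(A)<\rho_{\mathcal G}\overset{def}{=}\frac{\lambda_m+\lambda_2}{\lambda_m-\lambda_2}, \tag{2}$$

where $0=\lambda_1<\lambda_2\le\dots\le\lambda_m$ are the eigenvalues of the Laplacian $L$. They suggested optimizing the weights, using the off-diagonal gains between augmented states, and minimizing the effect of noise. Our goal is to determine how much these measures can achieve.

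Existence of stable distributed observers has been studied extensively [2]–[7]. The authors of [1] characterized it for given symmetric weights in [2]. In [3] they removed (2) by designing nonsymmetric stochastic weights. Wang and Morse [4] assigned the spectrum in continuous time. Mitra and Sundaram [5] avoided augmentation by using different weights for different parts of the state. These results do not determine how the best noise gain of the observers in [1], [3] grows with the network. The recent converse in [8] concerns noisy channels and exact measurements.

The closest lower bounds we know of are those of Pasqualetti, Zampieri and Bullo [9] and Olshevsky [10]. They show that many clustered eigenvalues force a large control energy. In our problem the designer chooses the weights, and hence the eigenvalues. The bound must therefore come from the graph alone, and it must reflect where corrections can be injected.

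The main contribution of this paper is such a bound, together with observers that attain its exponential rate. It holds for augmented states of any dimension. We also extend the bound, with weaker exponents, to larger classes of weights, and we exhibit graphs on which (2) is asymptotically the exact threshold between polynomial and exponential noise gain.

Several of the tools are classical. Interpolation constraints and Poisson integrals come from the theory of feedback limitations [11], [12], and have been applied to vehicle strings in [13]. The use of Chebyshev polynomials to relate spectra and distances follows [14], [15]. The eigenvalue count in Appendix C uses the Alon–Boppana test vectors [16]; see [17] for a version with nonnegative edge weights.

**Notation:**

- $\mathcal N_i$ consists of node $i$ and its neighbors, and $\operatorname{dist}$ is the graph distance.
- $e_i$ is the $i$-th unit vector, $\mathbf 1$ is the vector of ones, and $\phi(i)$ is the $i$-th entry of $\phi$. Unmarked norms are Euclidean or spectral.
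- $\zeta$ is the frequency variable. A rational function is *stable* if it has no pole with $|\zeta|\ge1$.
- $\|F\|_1$ and $\|F\|_2$ are the $L^1$ and $L^2$ norms on the unit circle with respect to $d\theta/2\pi$. For matrix functions they are based on the Frobenius norm.

Section II defines the observers and their noise gain. Section III states and proves the results, and Section IV discusses their scope. Three of the proofs are in the Appendix.

## II. Problem Formulation

The augmented observer of [1] is

$$\begin{aligned}\hat x_i(k+1)&=\sum_{j\in\mathcal N_i}\big[\mathbf w_{ij}A\hat x_j(k)+\mathbf H_{ij}\big(y_j(k)-C_j\hat x_j(k)\big)+\mathbf S_{ij}z_j(k)\big],\\ z_i(k+1)&=\sum_{j\in\mathcal N_i}\big[\mathbf R_{ij}z_j(k)+\mathbf Q_{ij}\big(y_j(k)-C_j\hat x_j(k)\big)\big].\end{aligned}\tag{3}$$

The weight matrix $\mathbf W=(\mathbf w_{ij})$ is real and satisfies $\mathbf W\mathbf 1=\mathbf 1$. The augmented states $z_i$ have arbitrary finite dimensions. With $\epsilon_i=\hat x_i-x$ and $\bar C=\operatorname{diag}(C_1,\dots,C_m)$, the error dynamics are

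$$\begin{pmatrix}\epsilon(k+1)\\z(k+1)\end{pmatrix}=\underbrace{\begin{pmatrix}\mathbf W\otimes A-\mathbf H\bar C&\mathbf S\\-\mathbf Q\bar C&\mathbf R\end{pmatrix}}_{M}\begin{pmatrix}\epsilon(k)\\z(k)\end{pmatrix}+\underbrace{\begin{pmatrix}\mathbf H\\\mathbf Q\end{pmatrix}}_{B}v(k).\tag{4}$$

The observer is *stable* if all eigenvalues of $M$ lie inside the unit circle. It is *non-relaying* if $\mathbf Q$ and $\mathbf R$ are block diagonal. The observers constructed in [1] and [3] are non-relaying.

Let $T(\zeta)$ be the transfer matrix from $v$ to $\epsilon$, with block rows $T_i$. The *noise gain* of a stable observer is

$$J\overset{def}{=}\max_i\lim_{k\to\infty}\big(\mathbb E\|\epsilon_i(k)\|^2\big)^{1/2}=\max_i\|T_i\|_2 .$$

We use two observable plants of spectral radius $\rho>1$. Any guarantee stated in terms of $\rho(A)$ and $\mathcal G$ must hold for both.

- Plant $\Sigma_1$ has $A=\rho$. A single node $s$ has a sensor, with $C_s=1$. We let $t$ be a node farthest from $s$.
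- Plant $\Sigma_2$ has $A=\rho I_2$. Two nodes $s,t$ have sensors, with $C_s=(1\ \ 0)$ and $C_t=(0\ \ 1)$.

In both cases $D=\operatorname{dist}(s,t)$. We also write

$$\delta=1-\rho^{-2},\qquad G(\zeta)=(\zeta I-\rho\mathbf W)^{-1},\qquad K(\zeta)=\mathbf H+\mathbf S(\zeta I-\mathbf R)^{-1}\mathbf Q .$$

By (4), the transfer matrix from the noise to the injected corrections is

$$U\overset{def}{=}(\zeta I-\mathbf W\otimes A)T=K(I-\bar CT).\tag{5}$$

For a non-relaying observer, the column of $K$ that belongs to the sensor at node $i$ is supported on $\mathcal N_i$.

**Remark 2.1 (A benchmark).** For $\Sigma_1$, let $\hat x_s(k+1)=\rho y_s(k)$. Let every other node multiply by $\rho$ the estimate of a neighbor closer to $s$. This *forwarding* scheme, which appears in [5], has $J=\rho^{D+1}$. For $\Sigma_2$ with $D$ equal to the diameter, forwarding each coordinate from its own sensor gives $J\le\sqrt2\rho^{D+1}$. For $\Sigma_1$, forwarding has the form (3) with a nonsymmetric $\mathbf W$. Bounds that separate nonsymmetric weights from this benchmark therefore need a second sensor.

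## III. Main Result

We state the theorems first, then develop the supporting results and give the proofs. For real $\theta$, write $e^{\mathrm i\theta}/\rho=\cos\psi$ and put $g(\theta)=|\operatorname{Im}\psi|$. Equivalently,

$$\cosh 2g(\theta)=\rho^{-2}\big(1+|\rho^2-e^{2\mathrm i\theta}|\big).\tag{6}$$

The exponent in our bounds is the Poisson integral

$$h=h(\rho)\overset{def}{=}\frac1{2\pi}\int_{-\pi}^{\pi}g(\theta)\frac{\rho^2-1}{|\rho-e^{\mathrm i\theta}|^2}\,d\theta>0 .$$

**Theorem 3.1 (Main Result).** *Consider the plant $\Sigma_1$. Set $b=1$ for general observers (3), and $b=2$ for non-relaying observers.*

*(i) On every graph, every stable observer with $\mathbf W=\mathbf W^T$ and $\|\mathbf W\|\le1$ satisfies*

$$J\ge\frac{\delta^4}{4608\,\rho^3m^{3/2}}\,\big(\rho^2e^{bh}\big)^{D-1}.$$

*(ii) On a path with $s$ at one end, each of the two classes contains a stable observer with $\mathbf W=I-\frac12L$ and*

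$$J\le64\,\rho^4m^{7/2}\,\big(\rho^2e^{bh}\big)^{D}.$$

Part (i) covers the weights $I-\alpha L$ of [1], all symmetric stochastic weights, and the optimal symmetric averaging weights of [18]. Within the class in (i), the optimal value of $D^{-1}\log J$ on paths tends to $2\log\rho+2h$ without relaying and to $2\log\rho+h$ with relaying. No choice of weights in this class improves either rate.

**Theorem 3.2 (Other weights).** *There are absolute constants $c_1,c_2>0$ for which the following hold on every graph.*

*(i) For $\Sigma_1$, every stable observer with $\mathbf W=\mathbf W^T$ satisfies*

$$\log J\ge c_1(D-2)\operatorname{arccosh}\rho-c_2\log(m/\delta).$$

*(ii) Consider $\Sigma_2$ with $D\ge3$. Suppose that $\mathbf W$ has nonnegative entries and that $\pi_i\mathbf w_{ij}=\pi_j\mathbf w_{ji}$ for some probability vector $\pi$. Then every stable non-relaying observer satisfies*

$$J\ge\frac{\delta^2\sqrt{\rho-1}}{96\rho^2}\,\big(\rho e^{h}\big)^{D-2}.$$

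On a tree, the stationary flow across each edge is balanced, so every nonnegative $\mathbf W$ satisfies the hypothesis of (ii). Thus (ii) applies on trees to the stochastic weights of [3].

**Theorem 3.3 (The eigenvalue condition).** *Consider the plant $\Sigma_1$.*

*(i) If $1<\rho<\rho_{\mathcal G}$, there is a stable non-relaying observer with $\mathbf W=I-2L/(\lambda_2+\lambda_m)$ and $J\le3m\rho^2/(1-\rho/\rho_{\mathcal G})$.*

*(ii) Let $d\ge3$ and $\rho>\rho_d\overset{def}{=}d/(2\sqrt{d-1})$. There are $c>0$ and $g_0$, depending only on $d$ and $\rho$, with the following property. On every $d$-regular graph of girth at least $g_0$, every stable observer with $\mathbf W=\mathbf W^T$ has $J^2\ge e^{cm}-1$.*

**Example 3.4 (Ramanujan graphs).** Let $d-1$ be a prime congruent to $1$ modulo $4$. By [19], there are connected $d$-regular graphs of arbitrarily large girth whose nonzero Laplacian eigenvalues all lie within $2\sqrt{d-1}$ of $d$. They satisfy $\rho_{\mathcal G}\ge\rho_d$, and the two parts of Theorem 3.3 together force $\rho_{\mathcal G}\to\rho_d$. For fixed $\rho$ below this limit, the best noise gain for $\Sigma_1$ with symmetric weights is $O(m)$. For fixed $\rho$ above it, the gain is at least exponential in $m$.

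**Example 3.5 (Paths).** On a path, $\rho_{\mathcal G}=1/\cos(\pi/m)=1+\Theta(m^{-2})$. Let $s,t$ be the ends, and let $\rho\in(1,2]$ depend on $m$. Theorems 3.1(ii) and 3.2(i), together with (8) below, show that symmetric weights can give $J\le m^{O(1)}$ for $\Sigma_1$ if and only if

$$\rho-1=O\big(m^{-2}\log^2m\big).$$

The same holds for $\Sigma_2$ with nonnegative weights and no relaying. Necessity is Theorem 3.2(ii), and sufficiency follows by applying Theorem 3.1(ii) to each coordinate. At $\rho=1+1/m$ the optimal gain in both settings is $e^{\Theta(\sqrt m)}$, whereas the gain of forwarding stays bounded.

### A. Preliminary Results on the Closed Loop

The first result says that the observer must reproduce every unstable mode of $\mathbf W\otimes A$, whatever its gains are.

**Proposition 3.6.** *Consider a stable observer for $\Sigma_1$ or $\Sigma_2$. If $\rho\mathbf W\phi=p\phi$ with $\phi\ne0$ and $|p|\ge1$, then*

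$$T(p)\,\bar C(\phi\otimes I_n)=\phi\otimes I_n.\tag{7}$$

*In particular, $\phi$ is nonzero at every sensor, and $p$ has geometric multiplicity one as an eigenvalue of $\rho\mathbf W$. For $\Sigma_1$ we also have $T_t=O(\zeta^{-D})$ as $\zeta\to\infty$.*

*Proof.* By (4),

$$(pI-M)\begin{pmatrix}\phi\otimes I_n\\0\end{pmatrix}=B\bar C(\phi\otimes I_n).$$

Since $pI-M$ is invertible, (7) follows. The matrix $\bar C(\phi\otimes I_n)$ equals $\phi(s)$ or $\operatorname{diag}(\phi(s),\phi(t))$, and (7) shows that it is nonsingular. An eigenspace of dimension two would contain a nonzero vector vanishing at $s$, which is impossible.

For $\Sigma_1$, the vector $M^lB$ is supported on nodes within distance $l+1$ of $s$. The last claim follows from $(\zeta I-M)^{-1}B=\sum_{l\ge0}M^lB\zeta^{-l-1}$. ∎

When $\mathbf W$ is symmetric, $\phi_1,\dots,\phi_m$ denote real orthonormal eigenvectors of $\rho\mathbf W$, with eigenvalues $p_j$. We take $p_1=\rho$ and $\phi_1=\mathbf 1/\sqrt m$.

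**Lemma 3.7.** *For each integer $k\ge0$ there is a real polynomial $\Omega_k$ in $1/\zeta$ with the following properties.*

*(a) It has no zeros in $|\zeta|\ge1$ or at $\infty$, and it is positive at real $\zeta$ with $|\zeta|\ge1$.*

*(b) $\frac12e^{kg(\theta)}\le|\Omega_k(e^{\mathrm i\theta})|\le2e^{kg(\theta)}$ for all $\theta$.*

*(c) $\Omega_k(\rho)\ge\frac12e^{kh}$, and $\Omega_k(x)\le2e^{kh}$ for real $x$ with $1\le|x|\le\rho$.*

*Moreover,*

$$\lim_{\rho\downarrow1}\frac{h(\rho)}{\sqrt{\rho-1}}=\frac4\pi\log(1+\sqrt2).\tag{8}$$

*Proof.* See Appendix A. ∎

Put $\Theta_k(\zeta)=\frac14(1-\zeta^{-2})^2\,\Omega_k(\zeta)$. This function is stable, is nonnegative at real $\zeta$ with $|\zeta|\ge1$, and vanishes at $\pm1$. It satisfies

$$\Theta_k(\rho)\ge\tfrac18\delta^2e^{kh}.\tag{9}$$

The next lemma shows that its size on the unit circle is offset by the attenuation of a signal over $k$ hops.

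**Lemma 3.8.** *Let $\mathbf W$ be self-adjoint with norm at most one for a real inner product, extended bilinearly to complex vectors. Suppose that $\langle\xi,\mathbf W^l\eta\rangle=0$ for $0\le l<k$. Then $\langle\xi,G\eta\rangle=O(\zeta^{-k-1})$. In the norm of this inner product,*

$$|\Theta_k(\zeta)\langle\xi,G(\zeta)\eta\rangle|\le6\rho\|\xi\|\|\eta\|\qquad(|\zeta|=1,\ \zeta\ne\pm1).$$

*Proof.* The first claim follows by expanding $G$ at infinity.

Let $\zeta=e^{\mathrm i\theta}$, and let $P$ be the Chebyshev polynomial with $P(\cos\psi)=\cos k\psi$. The matrix $(P(\zeta/\rho)I-P(\mathbf W))G(\zeta)$ is a polynomial in $\mathbf W$ of degree less than $k$. Since $\|P(\mathbf W)\|\le1$ and $\|G(\zeta)\|\le1/|\sin\theta|$,

$$|P(\zeta/\rho)|\,|\langle\xi,G\eta\rangle|=|\langle\xi,P(\mathbf W)G\eta\rangle|\le\frac{\|\xi\|\|\eta\|}{|\sin\theta|}.$$

We have $\sinh g\ge|\operatorname{Im}\cos\psi|=|\sin\theta|/\rho$, and (6) gives $e^g<3$. Hence, for $k\ge1$,

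$$|P(\zeta/\rho)|\ge\sinh kg\ge e^{(k-1)g}\sinh g\ge\frac{e^{kg}|\sin\theta|}{3\rho}.$$

The resulting bound on $|P|$ also holds for $k=0$. The lemma now follows from $|\Theta_k(\zeta)|\le2e^{kg}\sin^2\theta$. ∎

### B. Lower Bounds on the Noise Gain

The main observation is that (7) makes the residues of $G_{ts}T_t$ outside the unit circle nonnegative. No choice of gains can make them cancel.

*Proof of Theorem 3.1(i).* Let $k=D-1$ and

$$F=\zeta^{2k}\,\Theta_k^{\,b}\,G_{ts}\,T_t .$$

By Proposition 3.6 and Lemma 3.8, $F=O(\zeta^{-2})$. It has no poles on the unit circle, because $\Theta_k$ cancels the possible simple poles of $G_{ts}$ at $\pm1$. We have

$$G_{ts}=\sum_j\frac{\phi_j(t)\phi_j(s)}{\zeta-p_j},\qquad T_t(p_j)\phi_j(s)=\phi_j(t)\quad(|p_j|\ge1).$$

The residue theorem, applied outside the unit circle, gives

$$\sum_{|p_j|>1}p_j^{2k}\,\Theta_k(p_j)^b\,\phi_j(t)^2=-\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}F\,d\zeta\le\|F\|_1 .$$

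Every term on the left is nonnegative. Keeping only $j=1$ and using (9), we obtain

$$\frac1m\Big(\frac{\delta^2}8\Big)^b\big(\rho^2e^{bh}\big)^k\le\|F\|_1.\tag{10}$$

Lemma 3.8 gives $|\Theta_kG_{ts}|\le6\rho$ on the circle. For $b=1$ this yields $\|F\|_1\le6\rho J$.

For $b=2$ the observer is non-relaying, so $U(\zeta)$ is supported on $\mathcal N_s$. This set is at distance at least $k$ from $t$. Since $T_t=e_t^TGU$, we can apply Lemma 3.8 at each point of the circle with $\eta=U(\zeta)$. This gives

$$|\Theta_kT_t|\le6\rho\|U(\zeta)\|\le12\rho^2\|T(\zeta)\|.$$

Thus $\|F\|_1\le72\rho^3\sqrt m\,J$. In both cases (10) implies the stated bound. ∎

With nonsymmetric weights, one sensor may have very little influence on the network. We use a determinant in which the influences of the two sensors cancel.

*Proof of Theorem 3.2(ii).* Note that $\pi^T\mathbf W=\pi^T$. Define the $2\times2$ matrix $\bar T=(\pi^T\otimes I_2)T$. By (7), $\bar T(\rho)=I_2$. At every other eigenvalue $p$ of $\rho\mathbf W$ with $|p|\ge1$, the eigenvector satisfies $\pi^T\phi=0$, so $\bar T(p)=0$. Thus $\det\bar T$ vanishes at least to second order there.

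The sets $\mathcal N_s$ and $\mathcal N_t$ are disjoint. By (5),

$$(\zeta-\rho)\bar T=X+Y,\qquad X=\sum_{i\in\mathcal N_s}\pi_iU_i,\quad Y=\sum_{i\in\mathcal N_t}\pi_iU_i .$$

Each of $X$ and $Y$ is a column times one row of $I-\bar CT$, so $\det X=\det Y=0$. Expanding the determinant gives $|\det(X+Y)|\le\|X\|_F\|Y\|_F$.

Let $a_s$ and $a_t$ be the $\pi$-masses of $\mathcal N_s$ and $\mathcal N_t$. Since $\mathbf W$ is stochastic, $\|U_i\|_2\le2\rho J$. Therefore $\Delta=(\zeta-\rho)^2\det\bar T$ satisfies

$$\|\Delta\|_1\le4\rho^2a_sa_tJ^2.\tag{11}$$

As $\Delta$ is not identically zero, $a_sa_t>0$.

If $\pi_i>0$ and $\pi_j=0$, then $\mathbf w_{ij}=0$. The restriction $\mathbf W_0$ of $\mathbf W$ to the support of $\pi$ is therefore stochastic. It is self-adjoint, with norm one, for $\langle\xi,\eta\rangle=\sum_i\pi_i\xi(i)\eta(i)$. Its left eigenvectors, extended by zero, are left eigenvectors of $\mathbf W$. By Proposition 3.6, its eigenvalue $1$ is simple.

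Let $\xi,\eta$ be the indicators of $\mathcal N_s,\mathcal N_t$ on this support, and put

$$f=\langle\xi,(\zeta I-\rho\mathbf W_0)^{-1}\eta\rangle .$$

The poles of $f$ are simple and lie at eigenvalues of $\rho\mathbf W$. Its residue at $\rho$ is $a_sa_t$. Lemma 3.8 applies with $k=D-2$. It follows that $F=(\zeta^k\Theta_kf)^2\Delta$ is stable and is $O(\zeta^{-2})$. Cauchy's formula, Lemma 3.8 and (11) give

$$\big(\rho^k\Theta_k(\rho)\,a_sa_t\big)^2=F(\rho)\le\frac{\|F\|_1}{\rho-1}\le\frac{144\rho^4(a_sa_t)^2J^2}{\rho-1}.$$

Cancelling $a_sa_t$ and using (9) proves the claim. ∎

Theorems 3.2(i) and 3.3(ii) are proved in Appendices B and C.

### C. Gain Parameters That Attain the Bounds

We first choose the closed-loop response and then recover the gains from it.

**Lemma 3.9.** *Consider $\Sigma_1$ with symmetric $\mathbf W$. Let $T$ be a stable, strictly proper, real rational vector such that $T(p_j)\phi_j(s)=\phi_j$ whenever $|p_j|\ge1$.*

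*(a) If $(\zeta I-\rho\mathbf W)T$ is a multiple of $e_s$, then $T$ is the response of a stable non-relaying observer.*

*(b) If $T=O(\zeta^{-m-2})$, then $T$ is the response of a stable observer.*

*Proof.* Define the proper function $K=(\zeta I-\rho\mathbf W)T/(1-T_s)$. In case (a), place a minimal realization of $K$ at node $s$.

In case (b), place at $s$ a minimal realization of the strictly proper function $\zeta^mK$. Pass its $i$-th output through $m$ unit delays, located along a walk from $s$ to $i$ in which pauses are allowed. Inject the output of the last delay at node $i$. This realizes $K$ with the sparsity required by (3). The delays can add uncontrollable or unobservable modes only at zero.

In both cases the realization is stabilizable and detectable. Introduce an auxiliary input $w$ and consider the loop

$$\epsilon(k+1)=\rho\mathbf W\epsilon(k)+u(k)+w(k),\qquad u=K(v-\epsilon_s).$$

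With inputs $(v,w)$ and outputs $(\epsilon,u)$, this system is stabilizable and detectable. Indeed, both subsystems are, and static output feedback preserves these properties. Direct substitution gives

$$\epsilon=Tv+\Phi w,\qquad\Phi=(I-Te_s^T)G=\sum_j\frac{(\phi_j-T\phi_j(s))\phi_j^T}{\zeta-p_j}.$$

The interpolation hypothesis makes $\Phi$ stable. The response of $u=(\zeta I-\rho\mathbf W)\epsilon-w$ is then stable too. A stabilizable and detectable system with a stable transfer matrix has a stable state matrix, and here that matrix is $M$. ∎

*Proof of Theorem 3.1(ii).* Number the nodes along the path, so that $s=1$ and $D=m-1$. Define polynomials $V_l$ of degree $l$, and a polynomial vector $q$, by

$$V_l(\cos\psi)=\frac{\cos(l+\frac12)\psi}{\cos\frac12\psi}=\sum_{r=-l}^l(-1)^{l-r}e^{\mathrm ir\psi},\qquad q(\zeta)=\big(V_D(\zeta/\rho),\dots,V_0(\zeta/\rho)\big)^T .$$

We have $V_0=1$, $V_1(x)=2x-1$ and $V_{l+1}(x)+V_{l-1}(x)=2xV_l(x)$. Hence $(\zeta I-\rho\mathbf W)q(\zeta)$ is a multiple of $e_1$.

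The eigenvalues of $\rho\mathbf W$ are $p_j=\rho\cos((j-1)\pi/m)$. The corresponding eigenvectors $q(p_j)$ have first entry $(-1)^{j-1}$. By their orthogonality, the polynomials

$$\ell_j(\zeta)=q(p_j)^Tq(\zeta)/\|q(p_j)\|^2$$

equal one at $p_j$ and vanish at the other eigenvalues.

Each entry of $q(p_j)$ has modulus at most $2m$. On the unit circle, each entry of $q(\zeta)$ has modulus at most $2me^{Dg}$. Since $\|q(p_j)\|\ge1$, we also have $|\ell_j|\le2m^{3/2}e^{Dg}$ there.

Put $f_b=\zeta^{2m+2}\Omega_D^{\,b}$ and define

$$T^{(1)}(\zeta)=\sum_{|p_j|\ge1}(-1)^{j-1}\ell_j(\zeta)\frac{f_1(p_j)}{f_1(\zeta)}\,q(p_j),$$

$$T^{(2)}(\zeta)=\sum_{|p_j|\ge1}(-1)^{j-1}\ell_j(\zeta)\frac{f_2(p_j)}{f_2(\zeta)}\,q(\zeta).$$

Both functions are stable and strictly proper, and both satisfy the interpolation hypothesis of Lemma 3.9. The first is $O(\zeta^{-m-3})$, so part (b) of that lemma applies. Part (a) applies to the second.

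By Lemma 3.7, on the unit circle we have

$$\left|\frac{f_b(p_j)}{f_b(\zeta)}\right|\le\rho^{2m+2}\,4^b\,e^{bD(h-g)}.$$

The factors $e^{Dg}$ cancel. Each entry of $T^{(b)}$ is therefore bounded on the circle by

$$m\cdot2m^{3/2}\cdot2m\cdot4^b\rho^{2m+2}e^{bDh}\le64\rho^4m^{7/2}\big(\rho^2e^{bh}\big)^D .\qquad∎$$

*Proof of Theorem 3.3(i).* For these weights, $|p_j|\le\rho/\rho_{\mathcal G}<1$ for all $j\ge2$. Take

$$T=\frac{m\rho(\zeta-\rho)}\zeta\,Ge_s=\frac\rho\zeta\mathbf 1+\frac{m\rho(\zeta-\rho)}\zeta\,G\Big(e_s-\frac1m\mathbf 1\Big).$$

This function is stable and strictly proper, and $T(\rho)=\mathbf 1$. Lemma 3.9(a) applies. On the circle, $|T_i|\le\rho+2m\rho^2/(1-\rho/\rho_{\mathcal G})$, which gives the stated bound. ∎

## IV. Discussions and Future Work

The results quantify, for the plants considered, the improvements proposed in [1]. On paths, optimizing symmetric weights of norm at most one does not change the exponential rate of the noise gain. Relaying augmented states lowers that rate by exactly $h$. On the graphs of Example 3.4, no symmetric weights and no gains move the limiting threshold for polynomial noise gain beyond (2). All lower bounds remain valid when independent process noise is added, since it can only increase the error variance.

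The upper bounds are proved only for $\Sigma_1$ and $\Sigma_2$, and the exponents of Theorem 3.2 are not claimed to be exact. On paths, the exponent in its second part is within a factor two of the optimum. Finding the exact rate for nonnegative nonsymmetric weights remains open.

Our proofs also rely on a real spectrum. They do not cover non-reversible weights on graphs with cycles, or weights that are both signed and nonsymmetric. It would be useful to know whether such weights let a non-relaying observer approach the gain of forwarding on every graph.

## V. Appendix

### A. Proof of Lemma 3.7

The function $e^{2kg}$ is continuous, even and positive. Choose an even trigonometric polynomial within a factor $4$ of it. By the Fejér–Riesz theorem, this polynomial equals $|\Omega_k|^2$ on the circle. Here $\Omega_k$ is a real polynomial in $1/\zeta$, has no zeros in $|\zeta|\ge1$, and satisfies $\Omega_k(\infty)>0$. This proves (a) and (b).

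For real $x$ with $|x|>1$, Poisson's formula and (b) give $|\log\Omega_k(x)-kh_x|\le\log2$, where

$$h_x=\frac1{2\pi}\int_{-\pi}^\pi g(\theta)\frac{x^2-1}{|x-e^{\mathrm i\theta}|^2}\,d\theta .$$

Since $g$ has period $\pi$, we may average the kernel over $\theta$ and $\theta+\pi$. The average is

$$\frac{x^4-1}{(x^2-1)^2\cos^2\theta+(x^2+1)^2\sin^2\theta}.$$

A change of variable now gives

$$h_x=\frac1\pi\int_{-\infty}^\infty g\Big(\arctan\Big(\frac{x^2-1}{x^2+1}\tau\Big)\Big)\frac{d\tau}{1+\tau^2}.\tag{12}$$

By (6), $g$ increases with $|\sin\theta|$, and $g(0)=g(\pi)=0$. Hence $h_x$ increases with $|x|$. Since $h_\rho=h$, this proves (c), with the cases $x=\pm1$ following from (b).

To prove (8), take $x=\rho$ in (12). Equation (6) can be written as

$$2\sinh^2g=\delta\big(\sqrt{1+\tilde\tau^2}-1\big),\qquad\tilde\tau=\frac{2\rho\sin\theta}{\rho^2-1}.$$

Here $|\tilde\tau|\le|\tau|$ and $\delta\le2(\rho-1)$. As $\rho\downarrow1$, we have $\tilde\tau\to\tau$ and $\delta/(\rho-1)\to2$. Dominated convergence and the substitution $\tau=\sinh u$ give

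$$\frac{h}{\sqrt{\rho-1}}\to\frac1\pi\int_{-\infty}^\infty\frac{(\sqrt{1+\tau^2}-1)^{1/2}}{1+\tau^2}\,d\tau=\frac{2\sqrt2}\pi\int_0^\infty\frac{\sinh(u/2)}{\cosh u}\,du=\frac4\pi\log(1+\sqrt2).\qquad∎$$

### B. Proof of Theorem 3.2(i)

We show that a small noise gain keeps the unstable eigenvalues apart, whereas a large distance forces them to accumulate.

Let $\mathcal U=\{j:|p_j|>1\}$. These eigenvalues are distinct by Proposition 3.6. For $j\in\mathcal U$ write $p_j=\coth(u_j/2)$, and put $\Lambda=\log(\sqrt mJ)+u_1/2$. All sums and products over $l$ below are restricted to $\mathcal U$.

*Step 1: Separation.* Fix $j\in\mathcal U$. By (7), the strictly proper function $\phi_j(s)\phi_j^TT$ equals one at $p_j$ and vanishes at every other $p_l$. Its $L^2$ norm is at most $\sqrt mJ$.

Divide it by the factors $(\zeta-p_l)/(p_l\zeta-1)$ for $l\ne j$. These have modulus one on the circle and modulus $\tanh(|u_j-u_l|/2)$ at $p_j$. The quotient is stable and strictly proper. By the Cauchy–Schwarz inequality, every such function $f$ satisfies

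$$|f(p_j)|\le\|f\|_2\,(p_j^2-1)^{-1/2}\le\|f\|_2\,e^{|u_j|/2}.$$

It follows that

$$\sum_{l\ne j}\log\coth\frac{|u_j-u_l|}2\le\Lambda+\frac{|u_j-u_1|}2 .\tag{13}$$

In particular $\Lambda\ge0$. Consider

$$Z=\sum_{l\ne1}\log\coth\frac{|u_1-u_l|}4 .$$

For $0<x\le1$ we have $\coth(x/4)\le2\coth(x/2)\le\coth^2(x/2)$. By (13), the terms of $Z$ with $|u_1-u_l|\le1$ therefore sum to at most $2\Lambda$.

For an integer $r\ge1$, the set $r<|u-u_1|\le r+1$ consists of two intervals of length one. Since $\log\coth\frac12>\frac12$, inequality (13) shows that each contains at most $2\Lambda+r+2$ of the $u_l$. Thus, for an absolute constant $c_3$,

$$Z\le2\Lambda+2\sum_{r\ge1}(2\Lambda+r+2)\log\coth\frac r4\le c_3(\Lambda+1).\tag{14}$$

*Step 2: Accumulation.* Write $p_j=\frac12(\omega_j+\omega_j^{-1})$, where $\omega_j=\tanh(u_j/4)$ for $j\in\mathcal U$ and $|\omega_j|=1$ otherwise. Then $\omega_1=e^{-\operatorname{arccosh}\rho}$. Define

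$$\Psi(\omega)=\Big(\prod_{l}\frac{\omega_l-\omega}{1-\omega_l\omega}\Big)\sum_{j=1}^m\frac{\phi_j(t)\phi_j(s)}{(1-\omega\omega_j)(1-\omega/\omega_j)} .$$

The product cancels all poles in the open unit disk. Estimating term by term, and using $\sum_j|\phi_j(t)\phi_j(s)|\le1$, gives $|\Psi(\omega)|\le(1-|\omega|)^{-2}$ there.

The sum over $j$ equals $e_t^T((1+\omega^2)I-2\omega\rho\mathbf W)^{-1}e_s$. It therefore vanishes to order at least $D$ at zero. Schwarz's lemma on the disk of radius $\sqrt{\omega_1}$ yields

$$\frac{\omega_1e^{-Z}}{m(1-\omega_1^2)^2}=|\Psi(\omega_1)|\le\frac{\omega_1^{D/2}}{(1-\sqrt{\omega_1})^2}.$$

Since $1-\omega_1^2\le4(1-\sqrt{\omega_1})$, we obtain

$$Z\ge\tfrac12(D-2)\operatorname{arccosh}\rho-\log(16m).$$

Combine this with (14) and with $u_1=\log\frac{\rho+1}{\rho-1}\le\log(4/\delta)$. The claim follows. ∎

### C. Proof of Theorem 3.3(ii)

Fix $\tau$ with $1/\rho<\tau<1/\rho_d<1$. Let $N$ be the number of eigenvalues of $\mathbf W$ with modulus greater than $\tau$.

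The function $1-T_s$ equals one at infinity. By Proposition 3.6, it vanishes at the distinct points $p_j$ with $|p_j|>1$. Jensen's inequality gives the classical bound (see [12])

$$1+J^2\ge\|1-T_s\|_2^2\ge\prod_{|p_j|>1}p_j^2\ge(\rho\tau)^{2N}.$$

It remains to show that $N$ is at least a constant multiple of $m$.

*Step 1: Removing large weights.* Suppose that $N_0$ edges have $|\mathbf w_{ij}|>1$. A ball of radius two has at most $d^2+1$ nodes. Among the endpoints of these edges we can therefore choose at least $N_0/(d(d^2+1))$ nodes at pairwise distance at least three. The corresponding columns of $\mathbf W$ have disjoint supports and norms greater than one. The min–max principle gives $N_0\le d(d^2+1)N$.

Define

$$\mathbf W'=I-\sum_{\{i,j\}:\,|\mathbf w_{ij}|\le1}\mathbf w_{ij}(e_i-e_j)(e_i-e_j)^T,$$

where the sum is over edges. Then $\mathbf W'\mathbf 1=\mathbf 1$, $\|\mathbf W'\|\le1+2d$, and $\operatorname{rank}(\mathbf W-\mathbf W')\le N_0$. The number $N'$ of eigenvalues of $\mathbf W'$ with modulus greater than $\tau$ thus satisfies

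$$N'\le N+N_0\le\big(1+d(d^2+1)\big)N.\tag{15}$$

*Step 2: Counting eigenvalues.* The numbers

$$\kappa=\frac{2r/\sqrt{d-1}}{1+rd/(d-1)}$$

increase to $1/\rho_d$ as $r\to\infty$. Fix an integer $r$ for which $\kappa>\tau$, and take $g_0=2r+4$.

For each node $a$, let $\xi_a^\pm$ be the unit vector proportional to $(\pm1/\sqrt{d-1})^{\operatorname{dist}(a,i)}$ on the ball of radius $r$ about $a$, and zero elsewhere. Put $X^\pm=\sum_a\xi_a^\pm(\xi_a^\pm)^T$. These matrices are positive semidefinite. Their norms are at most the number $\beta$ of nodes in such a ball, which depends only on $d$ and $r$.

By the girth assumption, their diagonal and edge entries can be computed in the $d$-regular tree. The diagonal entries are $1$, and the entry on each edge is $\pm\kappa$. Since $\mathbf W'\mathbf 1=\mathbf 1$,

$$\operatorname{tr}(\mathbf W'X^\pm)=\operatorname{tr}\mathbf W'\pm\kappa(m-\operatorname{tr}\mathbf W').$$

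Let $X=\frac{1+\kappa}2X^++\frac{1-\kappa}2X^-$, which has trace $m$. Write $|\mathbf W'|=(\mathbf W'^2)^{1/2}$. Then

$$\kappa m=\frac{1+\kappa}2\operatorname{tr}(\mathbf W'X^+)-\frac{1-\kappa}2\operatorname{tr}(\mathbf W'X^-)\le\operatorname{tr}(|\mathbf W'|X)\le\tau m+(1+2d)\beta N'.$$

Together with (15), this gives $N\ge c'm$, where $c'>0$ depends only on $d$ and $\rho$. ∎
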